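# An Elementary Proof of Asymptotic Efficiency for Likelihood-based Dimension Folding

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimension folding reduces a tensor predictor along each of its modes while keeping all of its information about a response. Wang, Zhang & Li (2022) introduced two maximum likelihood estimators for this purpose, FLAD and FELAD, and obtained their limiting distributions from Shapiro's theory of over-parameterized models. In this article, we prove that result directly, in its original setting of normal classes, fixed predictor dimension and correctly specified subspace dimensions. A short linear-algebra argument shows that, near the truth, the folding subspaces of the fitted model have bases that depend smoothly on the class means and covariances. Two first-order expansions then complete the proof for both estimators at once. No constant-rank condition, manifold chart or general theorem on constrained estimation is used.

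**Key Words:** Asymptotic efficiency, Dimension folding, Envelope, Over-parameterization, Tensor.

## 1 Introduction

Measurements indexed by several factors, such as genes by time points or voxels along three axes, are naturally stored as tensors (Kolda & Bader 2009). Let $\mathbf X\in\mathbb R^{p_1\times\cdots\times p_M}$ be such a predictor and let $p=\prod_m p_m$. The dimension folding framework of Li, Kim & Altman (2010) seeks subspaces $\mathcal S_m\subseteq\mathbb R^{p_m}$ for which

$$Y\perp\!\!\!\perp \mathbf X\mid P_{\mathcal S}\,\mathrm{vec}(\mathbf X),\qquad \mathcal S=\mathcal S_M\otimes\cdots\otimes\mathcal S_1, \tag{1}$$

where $P_{\mathcal S}$ is the orthogonal projection onto $\mathcal S$.

For a class label $Y$, Wang, Zhang & Li (2022) estimate these subspaces by maximum likelihood. Their FLAD method is a tensor version of the likelihood acquired directions of Cook & Forzani (2009). Their FELAD method adds an envelope covariance structure (Cook, Li & Chiaromonte 2010). Their main asymptotic result, Proposition 8 of that article, gives the normal limits of the fitted means and covariances. It also shows that both estimators are asymptotically at least as efficient as the sample moments.

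The difficulty is that the bases of the subspaces are not identifiable, so textbook likelihood theory does not apply. Wang et al. (2022) appeal to Shapiro (1986), as is customary for envelope models. That theory concerns a class of discrepancy functions, and it assumes that the true parameter is regular, which includes local constancy of the rank of the Jacobian. Such hypotheses take work to check. In a related envelope model, Osumi, Okazaki & Kawano (2026) show that the normal likelihood violates one of the discrepancy conditions, and they pass to a compact parameter set. Other general approaches require a local chart with the correct tangent space (Bura et al. 2017) or a parameter space that is an embedded manifold (Kapla & Bura 2025).

We replace both the general theory and the checking of its hypotheses by one observation. Consider the smooth functions of the class moments whose values lie in every mode-$m$ folding subspace. At the true moments, their values already fill the smallest such subspace (Proposition 2). Hence a smooth rule assigns a parameter to each nearby point of the model, and we can expand the likelihood equations at that parameter. The argument covers FLAD and FELAD together and never computes a Jacobian or its rank. Its only probabilistic inputs are the strong law and the central limit theorem for sample moments.

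Several ingredients have known sources. Proposition 1 is essentially the characterization of Cook & Forzani (2009) and Wang et al. (2022), and we reprove it. Viewing a constrained estimator as an asymptotic projection is classical (Chernoff 1954, Shapiro 1986, Geyer 1994). Proposition 2 is a tensor counterpart of the description of a vector envelope as a Krylov subspace (Cook, Li & Chiaromonte 2007, Cook, Helland & Su 2013). Our contribution is that proposition and its use to bypass the regularity theory. We did not have access to the online supplement of Wang et al. (2022), so our comparison is with the route described in their article.

### 1.1 Notation and organization

We write $Q_{\mathcal S}=I-P_{\mathcal S}$. For a matrix $A$, the projections $P_A$ and $Q_A$ refer to its column space $\mathrm{span}(A)$, and $A^\dagger$ is its Moore–Penrose inverse. Thus $P_A=AA^\dagger=A(A^TA)^\dagger A^T$. Matrices with no columns are allowed. The Jacobian of a map $g$ is $\dot g$, and an asterisk marks a true value.

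We identify a tensor with its vectorization. A *mode-$m$ fiber* is a vector obtained by letting only the $m$-th index vary. We use one fact about tensors:

$$x\in\mathcal S_M\otimes\cdots\otimes\mathcal S_1\iff\text{for every } m,\text{ all mode-}m\text{ fibers of }x\text{ lie in }\mathcal S_m. \tag{2}$$

Indeed, the right side says that $x$ is fixed by each of the commuting projections $I\otimes\cdots\otimes P_{\mathcal S_m}\otimes\cdots\otimes I$, whose product is $P_{\mathcal S}$.

Section 2 describes the models and their smooth bases. Section 3 defines the estimators, Section 4 states the main result, and Section 5 is a brief discussion. The propositions are proved in the Supplementary Materials that follow Section 5.

## 2 Likelihood-based dimension folding models

### 2.1 FLAD and FELAD models

Assume that $\pi_k=\Pr(Y=k)>0$ and

$$\mathrm{vec}(\mathbf X)\mid(Y=k)\sim N(\mu_k,\Sigma_k),\qquad \Sigma_k>0,\qquad k=1,\dots,K. \tag{3}$$

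Stack $\mu_1,\dots,\mu_K,\mathrm{vech}(\Sigma_1),\dots,\mathrm{vech}(\Sigma_K)$ into a vector $h$, which ranges over an open convex set $\Theta$. With the $\pi_k$ held fixed, define the following smooth functions of $h$:

$$\mu=\sum_k\pi_k\mu_k,\qquad \Sigma=\sum_k\pi_k\Sigma_k,\qquad a_k=\Sigma^{-1}(\mu_k-\mu),\qquad A_k=\Sigma^{-1}(\Sigma_k-\Sigma)\Sigma^{-1}.$$

Let $C=(a_1,\dots,a_K,A_1,\dots,A_K)$, a matrix with $p$ rows.

The FLAD model consists of (1) and (3). The FELAD model further requires

$$\Sigma_k=P_{\mathcal S}\Sigma_kP_{\mathcal S}+Q_{\mathcal S}\Sigma Q_{\mathcal S},\qquad k=1,\dots,K. \tag{4}$$

**Proposition 1.** *Under (3), relation (1) holds if and only if $\mathrm{span}(C)\subseteq\mathcal S$. Relations (1) and (4) both hold if and only if $\mathrm{span}(C)\subseteq\mathcal S$ and $\Sigma\mathcal S\subseteq\mathcal S$.*

This allows a common terminology for the two models.

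**Definition 1.** *A tuple $(\mathcal S_1,\dots,\mathcal S_M)$ is FLAD-admissible at $h$ if $\mathrm{span}\{C(h)\}\subseteq\mathcal S$. It is FELAD-admissible at $h$ if, in addition, $\Sigma(h)\mathcal S\subseteq\mathcal S$.*

From now on, we fix either model and simply say *admissible*. The next result is the key step.

**Proposition 2.** *For every $h_*\in\Theta$, there is a smallest admissible tuple $(\mathcal U_1,\dots,\mathcal U_M)$ at $h_*$, contained mode by mode in every other. Given basis matrices $\Gamma_{m*}$ of the $\mathcal U_m$, there are smooth matrix-valued functions $B_m$ on $\Theta$ such that*

1. *$B_m(h_*)=\Gamma_{m*}$;*
2. *$\mathrm{span}\{B_m(h)\}\subseteq\mathcal S_m$ for every $h\in\Theta$ and every tuple $(\mathcal S_1,\dots,\mathcal S_M)$ admissible at $h$.*

By Proposition 1, $\mathcal U_m$ is the smallest mode-$m$ folding subspace $\mathcal T_m$ for FLAD, and the smallest mode-$m$ folding envelope subspace $\mathcal E_m$ for FELAD. These are the subspaces estimated by Wang et al. (2022).

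### 2.2 Parameterization

Fix a tuple admissible at $h_*$, with basis matrices $\Gamma_{m*}\in\mathbb R^{p_m\times d_m}$. The model with these dimensions is

$$\mathcal F=\{h\in\Theta:\text{ some tuple of dimensions }d_1,\dots,d_M\text{ is admissible at }h\}.$$

Write $\Gamma=\Gamma_M\otimes\cdots\otimes\Gamma_1$. Wang et al. (2022) use the parameterizations

$$\begin{aligned}
\text{FLAD:}\quad&\mu_k=\mu+\Sigma\Gamma\nu_k, &\quad \Sigma_k&=\Sigma+\Sigma\Gamma \mathbf M_k\Gamma^T\Sigma,\\
\text{FELAD:}\quad&\mu_k=\mu+\Gamma\alpha_k, & \Sigma_k&=\Gamma\Omega_k\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T.
\end{aligned}\tag{5}$$

The matrices $\mathbf M_k,\Omega_k,\Omega_0$ are symmetric. The $\nu_k$, $\mathbf M_k$ and $\alpha_k$ have $\pi$-weighted mean zero, which determines their values at $k=K$. (Centering with the sample proportions describes the same model; the limiting covariances use the $\pi_k$.) The matrix $\Gamma_0$ is any basis of $\mathrm{span}(\Gamma)^\perp$ that depends smoothly on the $\Gamma_m$ near their true values, for example $Q_\Gamma\Gamma_{0*}$.

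The free parameters, suitably vectorized, are

$$\begin{aligned}
\phi&=(\mu,\nu_1,\dots,\nu_{K-1},\Gamma_1,\dots,\Gamma_M,\Sigma,\mathbf M_1,\dots,\mathbf M_{K-1}),\\
\psi&=(\mu,\alpha_1,\dots,\alpha_{K-1},\Gamma_1,\dots,\Gamma_M,\Omega_0,\Omega_1,\dots,\Omega_K).
\end{aligned}$$

Let $\theta$ stand for either one, and write (5) as $h=g(\theta)$. We consider $g$ on an open neighborhood $\mathcal N$ of $\theta_*$ on which it is smooth, the $\Gamma_m$ have full column rank, and the $\Sigma_k$ are positive definite. By Definition 1, the spans of the $\Gamma_m$ are admissible at $g(\theta)$, so $g(\mathcal N)\subseteq\mathcal F$.

Although $g$ need not be one-to-one, it has a smooth local right inverse on the model.

**Proposition 3.** *Suppose that the $\Gamma_{m*}$ span the smallest admissible tuple at $h_*$. Then there is a smooth map $s$ from a neighborhood of $h_*$ in $\Theta$ into $\mathcal N$ such that $s(h_*)=\theta_*$, and $g\{s(h)\}=h$ for every $h\in\mathcal F$ in that neighborhood.*

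## 3 Estimation

Let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. observations from (3) with parameter $h_*\in\mathcal F$. Let $n_k$ be the size of class $k$. Let $\tilde h$ collect the class sample means $\tilde\mu_k$ and sample covariances $\tilde\Sigma_k$, with divisor $n_k$. By the strong law, $n_k/n\to\pi_k$ and $\tilde h\to h_*$ almost surely.

When $\tilde h\in\Theta$, the log-likelihood equals a constant minus $nD_n(h)$, where

$$D_n(h)=\sum_{k=1}^K\frac{n_k}{2n}\Big\{(\tilde\mu_k-\mu_k)^T\Sigma_k^{-1}(\tilde\mu_k-\mu_k)+\mathrm{tr}(R_k)-\log|R_k|-p\Big\} \tag{6}$$

and $R_k=\tilde\Sigma_k^{1/2}\Sigma_k^{-1}\tilde\Sigma_k^{1/2}$. A maximum likelihood estimator (MLE) $\hat h$ is any measurable choice of a minimizer of $D_n$ over $\mathcal F$.

**Proposition 4.** *Almost surely, $D_n$ attains its minimum over $\mathcal F$ for all large $n$, and every sequence of minimizers converges to $h_*$.*

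These MLEs are the estimators defined by the objective functions of Wang et al. (2022). We recall the standard reason, although our proofs do not need it. Fix $\mathcal S=\mathrm{span}(\Gamma)$ with $(\Gamma,\Gamma_0)$ orthogonal. Under FLAD, $\Gamma^T\mathrm{vec}(\mathbf X)$ has an unrestricted normal law in each class, and $\Gamma_0^T\mathrm{vec}(\mathbf X)$ follows a normal linear regression on it that is common to all classes. Under FELAD, the slope of this regression is zero. Maximizing the two factors separately leaves

$$-\frac n2\log|S_{\rm res}|-\sum_k\frac{n_k}2\log|\Gamma^T\tilde\Sigma_k\Gamma|$$

up to a constant, where $S_{\rm res}$ is the residual covariance. Let $\tilde\Sigma_{\mathbf X}$ be the overall sample covariance. By Schur complements, $|S_{\rm res}|$ equals $|\tilde\Sigma_{\mathbf X}|/|\Gamma^T\tilde\Sigma_{\mathbf X}\Gamma|$ for FLAD and $|\tilde\Sigma_{\mathbf X}|\,|\Gamma^T\tilde\Sigma_{\mathbf X}^{-1}\Gamma|$ for FELAD. This gives objective functions (8) and (10) of that article.

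## 4 Asymptotic Efficiency

Let $E_p$ be the duplication matrix, which maps $\mathrm{vech}(A)$ to $\mathrm{vec}(A)$ for symmetric $A$. The Fisher information of the unrestricted model (3) at $h_*$ is block diagonal:

$$J=\mathrm{diag}\Big[\big\{\pi_k\Sigma_{k*}^{-1}\big\}_{k=1}^K,\ \big\{\tfrac{\pi_k}2E_p^T(\Sigma_{k*}^{-1}\otimes\Sigma_{k*}^{-1})E_p\big\}_{k=1}^K\Big].$$

The central limit theorem for normal sample means and covariances (Anderson 2003, Chapter 3), applied within classes, gives

$$\sqrt n(\tilde h-h_*)\xrightarrow{D}N(0,V_0),\qquad V_0=J^{-1}. \tag{7}$$

Let $H=\partial h/\partial\phi^T$ and $H_1=\partial h/\partial\psi^T$ be the Jacobians of the two maps in (5) at the true parameters. The following is Proposition 8 of Wang et al. (2022).

**Proposition 5 (main result).** *Let the data be i.i.d. from (3), with $p$ and $K$ fixed. Under the FLAD model with $d_m=\dim\mathcal T_m$, every MLE satisfies*

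$$\sqrt n(\hat h_{\rm FLAD}-h_*)\xrightarrow{D}N(0,V),\qquad V=H(H^TJH)^\dagger H^T.$$

*Under the FELAD model with $d_m=\dim\mathcal E_m$, every MLE satisfies*

$$\sqrt n(\hat h_{\rm FELAD}-h_*)\xrightarrow{D}N(0,V_1),\qquad V_1=H_1(H_1^TJH_1)^\dagger H_1^T.$$

*Furthermore,*

$$V_0^{-1/2}(V_0-V)V_0^{-1/2}=Q_{J^{1/2}H}\ge0,\qquad V_0^{-1/2}(V_0-V_1)V_0^{-1/2}=Q_{J^{1/2}H_1}\ge0.$$

The same argument yields optimality, a comparison of the two methods, and a version without normality. The first part below is the classical argument for best asymptotically normal estimators. The second follows the chain-rule argument of Wang et al. (2022).

**Proposition 6.**

1. *In the setting of Proposition 5, let $f$ be differentiable at $h_*$ with $f(h)=h$ on $\mathcal F$. The asymptotic covariance of $f(\tilde h)$ is at least $V$ for FLAD and at least $V_1$ for FELAD.*
2. *If $H$ and $H_1$ are both evaluated at the same bases of the $\mathcal E_m$, then $V_1\le V$. In particular, FELAD is asymptotically at least as efficient as FLAD when $\mathcal T_m=\mathcal E_m$ for all $m$.*
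3. *Replace normality by finite fourth moments, with class moments $h_*\in\Theta$. If the $d_m$ are the dimensions of the smallest admissible tuple at $h_*$, then $\sqrt n(\hat h-h_*)$ still has a centered normal limit.*

A toy example shows that the comparison of the two estimators can reverse when $\mathcal T_m\ne\mathcal E_m$. Take $M=K=p_1=p_2=2$ and $\pi_1=\pi_2$. With $e_1,\dots,e_4$ the standard basis of $\mathbb R^4$, let

$$\Sigma_1=\Sigma_2=\Sigma=I_4+\tfrac12(e_1e_4^T+e_4e_1^T),\qquad \mu_1=-\mu_2=\Sigma e_1.$$

Then $\mathrm{span}(C)=\mathrm{span}(e_1)$, so $\dim\mathcal T_m=1$. However, $\Sigma e_1$ is the vectorization of $\mathrm{diag}(1,1/2)$, so $\mathcal E_m=\mathbb R^2$ by (2). Thus FELAD is the unrestricted model, and $V_1=V_0$ has rank 28. Since $H$ has only 20 columns, $V\le V_1$ and $V\ne V_1$.

## 5 Discussion

In this article, we derived the limiting distributions of FLAD and FELAD from a smooth choice of bases and two first-order expansions. Minimality of the subspaces enters only through Proposition 2, where it takes the place of the usual regularity conditions. The proof of that proposition is unchanged if $C$ is any smooth matrix function, or if invariance is required under several smooth matrix functions. It may therefore be useful for other envelope models. Like the original result, ours concerns global maximizers of the likelihood with fixed, correctly specified dimensions.

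## Supplementary Materials

### S1 Proof of Proposition 1

Write $P=P_{\mathcal S}$ and $Q=Q_{\mathcal S}$, and let $f_k$ be the density of class $k$. The $f_k$ are smooth and positive. By Bayes' formula, (1) therefore holds exactly when every $\log\{f_k(x)/f_1(x)\}$ depends on $x$ only through $Px$. Equivalently,

$$Q\nabla\log f_k(x)=-Q\Sigma_k^{-1}(x-\mu_k)$$

does not depend on $k$. This says that there are a matrix $L$ and a vector $\ell$ with $L\Sigma_k=Q$ and $L\mu_k=\ell$ for all $k$. Averaging with weights $\pi_k$ forces $L=Q\Sigma^{-1}$ and $\ell=L\mu$. So the condition is

$$Q\Sigma^{-1}(\Sigma_k-\Sigma)=0,\qquad Q\Sigma^{-1}(\mu_k-\mu)=0\qquad\text{for all }k,$$

which is $QC=0$.

If (4) holds, averaging gives $Q\Sigma P=0$, that is, $\Sigma\mathcal S\subseteq\mathcal S$. Conversely, suppose that $QC=0$ and $\Sigma\mathcal S\subseteq\mathcal S$. Then $\Sigma=P\Sigma P+Q\Sigma Q$. The symmetric matrix $\Sigma_k-\Sigma=\Sigma A_k\Sigma$ has its columns in $\mathcal S$, so $\Sigma_k-\Sigma=P(\Sigma_k-\Sigma)P$. Adding these two identities gives (4). ∎

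### S2 Proof of Proposition 2

Let $\mathcal V_m$ be the vector space of smooth maps $v:\Theta\to\mathbb R^{p_m}$ such that $v(h)\in\mathcal S_m$ for every $h$ and every tuple $(\mathcal S_1,\dots,\mathcal S_M)$ admissible at $h$. Define

$$\mathcal U_m=\{v(h_*):v\in\mathcal V_m\},\qquad \mathcal U=\mathcal U_M\otimes\cdots\otimes\mathcal U_1.$$

By construction, $(\mathcal U_1,\dots,\mathcal U_M)$ is contained in every tuple admissible at $h_*$. We show that it is itself admissible.

By (2), each mode-$m$ fiber of each column of $C(h)$, viewed as a function of $h$, belongs to $\mathcal V_m$. Evaluating at $h_*$ and using (2) again gives $\mathrm{span}\{C(h_*)\}\subseteq\mathcal U$. This settles FLAD.

For FELAD, also take any $v_j\in\mathcal V_j$, $j=1,\dots,M$. The tensor

$$w(h)=\Sigma(h)\{v_M(h)\otimes\cdots\otimes v_1(h)\}$$

lies in $\mathcal S$ for every tuple admissible at $h$. Its mode-$m$ fibers therefore belong to $\mathcal V_m$, and so $w(h_*)\in\mathcal U$. The products $v_M(h_*)\otimes\cdots\otimes v_1(h_*)$ span $\mathcal U$, hence $\Sigma(h_*)\mathcal U\subseteq\mathcal U$.

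Thus $(\mathcal U_1,\dots,\mathcal U_M)$ is the smallest admissible tuple. Each column of $\Gamma_{m*}$ equals $v(h_*)$ for some $v\in\mathcal V_m$. Take these maps as the columns of $B_m$. ∎

### S3 Proof of Proposition 3

For $h$ near $h_*$, the matrices $\Gamma_m=B_m(h)$ have full column rank $d_m$ by continuity. Define $s(h)$ by these $\Gamma_m$, by $\mu=\mu(h)$ and $\Sigma=\Sigma(h)$, and by

$$\begin{aligned}
\text{FLAD:}\quad&\nu_k=\Gamma^\dagger a_k,\qquad \mathbf M_k=\Gamma^\dagger A_k\Gamma^{\dagger T},\\
\text{FELAD:}\quad&\alpha_k=\Gamma^\dagger\Sigma a_k,\qquad \Omega_k=\Gamma^\dagger\Sigma_k\Gamma^{\dagger T},\qquad \Omega_0=\Gamma_0^\dagger\Sigma\Gamma_0^{\dagger T}.
\end{aligned}\tag{8}$$

These expressions satisfy the centering constraints. They are smooth, because $A^\dagger=(A^TA)^{-1}A^T$ for a matrix of full column rank. Substituting (5) shows that $s(h_*)=\theta_*$, so $s(h)\in\mathcal N$ for $h$ near $h_*$.

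Suppose also that $h\in\mathcal F$, with an admissible tuple $(\mathcal S_1,\dots,\mathcal S_M)$ of dimensions $d_m$. Proposition 2 gives $\mathrm{span}(\Gamma_m)\subseteq\mathcal S_m$, and equality holds because the dimensions agree. Hence $\Gamma\Gamma^\dagger=P_{\mathcal S}$ and $\Gamma_0\Gamma_0^\dagger=Q_{\mathcal S}$.

For FLAD, it follows that $\Gamma\nu_k=a_k$ and $\Gamma\mathbf M_k\Gamma^T=A_k$, which is (5). For FELAD, $\Gamma\alpha_k=\Sigma a_k=\mu_k-\mu$, and the covariance identity in (5) becomes (4), which holds by Proposition 1. In both cases $g\{s(h)\}=h$. ∎

### S4 Proof of Proposition 4

We have $\mathrm{tr}(R_k)-\log|R_k|-p=\sum_\lambda(\lambda-\log\lambda-1)$, summed over the eigenvalues of $R_k$. Each summand is nonnegative, vanishes only at $\lambda=1$, and diverges as $\lambda\to0$ or $\infty$. So when $\tilde h\in\Theta$, a bound on $D_n$ confines each $\Sigma_k$ to a compact set of positive definite matrices, and then bounds each $\mu_k$. The sublevel sets of $D_n$ in $\Theta$ are therefore compact.

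The set $\mathcal F$ is closed in $\Theta$. Indeed, the equations $Q_{\mathcal S}C=0$ and $Q_{\mathcal S}\Sigma P_{\mathcal S}=0$ are continuous in $h$ and the $P_{\mathcal S_m}$, and the orthogonal projections of a given rank form a compact set. Hence the minimum is attained.

Finally, $0\le D_n(\hat h)\le D_n(h_*)\to0$ almost surely. Since $n_k/n\to\pi_k>0$, each $R_k$ evaluated at $\hat h$ tends to $I$, so $\hat\Sigma_k\to\Sigma_{k*}$. The quadratic terms of (6) then give $\hat\mu_k\to\mu_{k*}$. ∎

### S5 Proof of Proposition 5

Let $G=\dot g(\theta_*)$, which is $H$ or $H_1$, and define

$$\Pi=G(G^TJG)^\dagger G^TJ=J^{-1/2}P_{J^{1/2}G}\,J^{1/2}.$$

Note that $\Pi G=G$. Fix a sample path on which $n_k/n\to\pi_k$, $\tilde h\to h_*$ and $\hat h\to h_*$. By Proposition 4, almost every path has these properties. For large $n$, put

$$u=\hat h-h_*,\qquad z=\tilde h-h_*,\qquad \hat\theta=s(\hat h).$$

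By Proposition 3, $g(\hat\theta)=\hat h$ and $\hat\theta-\theta_*=O(\|u\|)$.

*Expansion of the model.* We have $u=g(\hat\theta)-g(\theta_*)=G(\hat\theta-\theta_*)+o(\|u\|)$. Therefore

$$(I-\Pi)u=o(\|u\|). \tag{9}$$

*Expansion of the score.* The point $\hat\theta$ minimizes $D_n\circ g$ on the open set $\mathcal N$, and $\nabla D_n(\tilde h)=0$. Hence

$$0=\dot g(\hat\theta)^T\nabla D_n(\hat h)=\dot g(\hat\theta)^TJ_n(u-z),\qquad J_n=\int_0^1\nabla^2D_n\{\tilde h+t(\hat h-\tilde h)\}\,dt.$$

The Hessian of (6) is jointly continuous in $h$, $\tilde h$ and the proportions $n_k/n$. At $h=\tilde h=h_*$ and $n_k/n=\pi_k$, it is the Hessian of the Kullback–Leibler divergence from $h_*$, which is the Fisher information $J$. Thus $\dot g(\hat\theta)^TJ_n\to G^TJ$, and so $G^TJ(u-z)=o(\|u-z\|)$. Multiplying by $G(G^TJG)^\dagger$ gives

$$\Pi(u-z)=o(\|u\|+\|z\|). \tag{10}$$

*Conclusion.* Adding (9) and (10) gives $u-\Pi z=o(\|u\|+\|z\|)$. This implies $\|u\|=O(\|z\|)$, and hence

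$$\hat h-h_*=\Pi(\tilde h-h_*)+o(\|\tilde h-h_*\|)\qquad\text{almost surely}. \tag{11}$$

By (7) and Slutsky's theorem, $\sqrt n(\hat h-h_*)$ converges to a centered normal law with covariance

$$V_G=\Pi J^{-1}\Pi^T=J^{-1/2}P_{J^{1/2}G}\,J^{-1/2}=G(G^TJG)^\dagger G^T.$$

Since $V_0=J^{-1}$,

$$V_0^{-1/2}(V_0-V_G)V_0^{-1/2}=I-P_{J^{1/2}G}=Q_{J^{1/2}G}\ge0.$$

Taking $G=H$ and $G=H_1$ proves all the assertions. ∎

### S6 Proof of Proposition 6

1. Differentiating $f\circ g=g$ at $\theta_*$ gives $FG=G$, where $F=\dot f(h_*)$. By the delta method, the asymptotic covariance of $f(\tilde h)$ is $FV_0F^T\ge FV_GF^T=V_G$.

2. Let $\psi$ be near $\psi_*$. The spans of its $\Gamma_m$ are FELAD-admissible, hence FLAD-admissible, at the corresponding $h$. With the same $\Gamma_m$, the first line of (8) gives a FLAD parameter $\phi=\kappa(\psi)$ representing the same $h$, and $\kappa$ is smooth. Therefore $H_1=H\dot\kappa(\psi_*)$. It follows that $P_{J^{1/2}H_1}\le P_{J^{1/2}H}$, which is $V_1\le V$.

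3. The proofs of Proposition 4 and of (11) use the data only through $n_k/n\to\pi_k$ and $\tilde h\to h_*$. With finite fourth moments, $\sqrt n(\tilde h-h_*)$ converges to $N(0,W)$ for some $W$. By (11), $\sqrt n(\hat h-h_*)$ converges to $N(0,\Pi W\Pi^T)$. ∎
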